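# The Pareto frontier of non-stationary bandits depends on whether the adversary sees the losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Marinov and Zimmert (2021) proved that a bandit algorithm cannot adapt to an unknown number of switches chosen by an adaptive adversary. Their proof assumes small static regret even in environments that change. We determine how much of this impossibility remains when small regret is required only in i.i.d. environments. For every fixed number of arms we find the Pareto frontier, up to logarithmic factors, between the i.i.d. regret and the dynamic regret under $S$ changes of total variation $V$. There are two different frontiers. If the i.i.d. regret is $\tilde O(\sqrt T)$, the best guarantee for unknown $V$ is $V^{1/3}T^{2/3}+V\sqrt T$ against an adversary that observes the learner's actions. It is $V^{2/5}T^{7/10}+V\sqrt T$ against one that also observes the realized losses. One algorithm attains both. The second lower bound rests on a coin whose bias rarely changes but whose outcomes look fair.

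## 1 Introduction

In a non-stationary bandit problem the mean losses change over time, and the learner competes with the best arm of each round. Difficulty is measured by the number $S$ of changes or by their total variation $V$. When the changes are fixed in advance, the optimal regret $\min\{\sqrt{ST},V^{1/3}T^{2/3}\}+\sqrt T$ is attainable, up to logarithms, without knowing either quantity (Auer et al., 2019; Chen et al., 2019; Wei and Luo, 2021).

Marinov and Zimmert (2021, Theorem 3) showed that adaptation has a price when the changes react to the learner. An algorithm whose regret against a fixed arm is always at most $B$ can be forced to suffer $\Omega(\min\{ST/B,T\})$ against $S$ switches. Their argument uses the bound $B$ inside the switching environment, where dynamic regret guarantees make no such promise. It therefore leaves open whether those guarantees can hold against an adaptive adversary.

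We settle this question for any fixed number of arms.

- **P.1** We prove the bound $\Omega(\min\{ST/B,T\})$ assuming regret $B$ only in i.i.d. environments.
- **P.2** We find how much variation the adversary needs for this. It can need polynomially less when it observes the losses than when it observes only the actions.
- **P.3** We give one algorithm that matches both lower bounds, for all $S$ and $V$ simultaneously.

| Adversary observes | $S$ changes | Variation $V$ |
|---|---|---|
| nothing | $\sqrt{ST}$ | $V^{1/3}T^{2/3}$ |
| **actions** | $S\sqrt T$ | $V^{1/3}T^{2/3}+V\sqrt T$ |
| **actions and losses** | $S\sqrt T$ | $V^{2/5}T^{7/10}+V\sqrt T$ |

*Table 1: Optimal dynamic regret, up to logarithms and capped at $T$, among algorithms with i.i.d. regret $\tilde O(\sqrt T)$. Here $S\ge2$, $V\ge1$, and the number of arms is fixed. Under both budgets the rate is the smaller entry. The bold rows are proved here.*

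**Related work.** Besbes et al. (2014) introduced the variation budget for bandits and found its minimax rate. Garivier and Moulines (2011) showed that stationary regret $B$ forces regret $\Omega(T/B)$ under two changes. Qian and Wei (2026) extended the trade-off of Marinov and Zimmert between static and dynamic regret to two arms and deterministic losses. Zhang (2026) obtained near-optimal switching regret for all $S$ against oblivious adversaries.

Our first lower bound withdraws a change once the learner has probed it, as Marinov and Zimmert and Qian and Wei do. We combine this with sparse random-sign alternatives from nonparametric testing (Lepski and Spokoiny, 1999; Ingster and Suslina, 2003). Our second lower bound keeps the conditional mean of a hidden bias near zero. Rásonyi et al. (2009) used this idea to hide a drift in Brownian motion. Their drift has unbounded variation, whereas we must control both the variation and the number of jumps. In a different model, Canonne et al. (2023) separate oblivious from adaptive contamination in mean testing.

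Our algorithm uses inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020) and a restarting forecaster in the spirit of Auer et al. (2019) and Baby and Wang (2019). The idea of selecting a model by testing its squared error with a quadratic statistic appears in Foster et al. (2019).

**Notation.** We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. The symbols $\lesssim$, $\tilde O$ and $\tilde\Omega$ hide factors polynomial in $\ln T$ and in the number of arms $K$. The symbols $O$ and $\Omega$ hide absolute constants.

## 2 Problem setting

There are $K\ge2$ arms and $T\ge2$ rounds. In round $t$ the adversary secretly chooses $\mu_t\in[0,1]^K$. The learner selects $A_t\in[K]$ and observes a Bernoulli loss $Y_t$ with mean $\mu_{t,A_t}$. The dynamic regret is
$$\mathbb E\Big[\sum_{t=1}^T\big(\mu_{t,A_t}-\min_a\mu_{t,a}\big)\Big].$$

**Environments.** All adversaries may use a private random seed. For an *oblivious* adversary, $\mu_t$ depends only on that seed. An *action-adaptive* adversary may also use $A_1,\dots,A_{t-1}$. A *fully adaptive* adversary may in addition use $Y_1,\dots,Y_{t-1}$.

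**Budgets.** An adversary has budget $(S,V)$ if on every play
$$\sum_{t<T}\mathbb I\{\mu_{t+1}\ne\mu_t\}\le S,\qquad \sum_{t<T}\|\mu_{t+1}-\mu_t\|_\infty\le V.$$
For a given algorithm, $\mathrm{Reg}_{\rm act}(S,V)$ and $\mathrm{Reg}_{\rm full}(S,V)$ denote its worst-case regret against the two kinds of adaptive adversary. Its worst-case regret in i.i.d. environments is $\mathrm{Reg}_0$.

The two frontiers are the cases $\alpha=1/3$ and $\alpha=2/5$ of
$$\Phi_\alpha(B;S,V)=\min\Big\{T,\ B+\min\{\sqrt{ST},V^{1/3}T^{2/3}\}+\frac TB\min\{S,\ V+(VB)^\alpha\}\Big\}.$$

## 3 Upper bounds

**Theorem 1.** *For any $B\in[\sqrt T,T]$, Algorithm 1 satisfies, simultaneously for all $S,V\ge0$,*
$$\mathrm{Reg}_{\rm act}(S,V)=\tilde O\big(\Phi_{1/3}(B;S,V)\big),\qquad \mathrm{Reg}_{\rm full}(S,V)=\tilde O\big(\Phi_{2/5}(B;S,V)\big).$$
*In particular $\mathrm{Reg}_0=\tilde O(B)$.*

**Audited gap weighting.** The algorithm uses half of its observations to forecast the means and the other half to audit the forecasts. It explores more when an audit fails.

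Given a stream of residuals $Z_1,Z_2,\dots$ and a length $w$, split the stream into consecutive blocks of $w$ entries. Let $k$ be the number of complete blocks, and define
$$U=\sum_{\text{complete blocks }H}\ \frac1w\sum_{i,i'\in H,\ i\ne i'}Z_iZ_{i'}.\tag{1}$$
Let $b=\lceil C\ln(KT)\rceil$ for a sufficiently large absolute constant $C$.

> **Algorithm 1.** Set $\gamma=T/B$. At the start of each phase, discard all data and set the forecasts to $f_a=1/2$. In each round:
>
> 1. Let $\hat a$ be the first minimizer of $f_a$, and let $g_a=f_a-f_{\hat a}$. Give each $a\ne\hat a$ probability $p_a=1/(K+\gamma g_a)$ and give $\hat a$ the rest. Draw an arm $a$, toss a fair coin, and play $a$.
> 2. *Heads (training sample).* Append $Y_t$ to the buffer of $a$. If some suffix $I$ of the buffer has an average $\bar y_I$ with $|\bar y_I-f_a|>4b/\sqrt{|I|}$, make an *update*: set $f_a=\bar y_I$ and empty the buffer.
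> 3. *Tails (audit sample).* Append $Y_t-f_a$ to stream $(a,p)$, where $p$ is the power of two with $p\le p_a<2p$.
> 4. End the phase and halve $\gamma$ if the phase has had more than $T/\gamma^2$ updates, or if $U>T/\gamma^2+20b^2\sqrt k$ for some stream and some $w\in\{2,4,8,\dots\}$.

Within a phase, the audit losses do not affect the actions. An action-adaptive adversary therefore cannot correlate its changes with their noise. A fully adaptive adversary can, and thereby biases $U$ by up to about $V\sqrt w$. This term accounts for the difference between the two bounds. The proof is in Appendix A.

## 4 Lower bounds

Throughout this section $S\ge2$, $V\ge1$ and $\bar B=B/(K-1)$. The algorithm may know $S$ and $V$.

**Theorem 2.** *Every algorithm with $\mathrm{Reg}_0\le B$ has*
$$\mathrm{Reg}_{\rm act}(S,V)=\Omega\Big(\min\Big\{T,\ \frac T{\bar B}\min\{S,\ V+(V\bar B)^{1/3}\}\Big\}\Big).$$

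**Theorem 3.** *Every algorithm with $\mathrm{Reg}_0\le B$ has*
$$\mathrm{Reg}_{\rm full}(S,V)=\Omega\Big(\min\Big\{T,\ \frac T{\bar B}\min\Big\{\frac S{\ln^2S},\ V+(V\bar B)^{2/5}\Big\}\Big\}\Big).$$

Letting $S\to\infty$ gives bounds for the variation budget alone, with no logarithmic loss.

**Corollary 1.** *For any algorithm, put $B=\mathrm{Reg}_0$. Then $B=\Omega(\sqrt T)$, and for $S,V\le T$,*
$$\mathrm{Reg}_{\rm act}(S,V)=\Omega(\Phi_{1/3}(B;S,V)),\qquad \mathrm{Reg}_{\rm full}(S,V)=\tilde\Omega(\Phi_{2/5}(B;S,V)).$$

*Proof.* The term $B$ is immediate, and Theorems 2 and 3 supply the last term of $\Phi_\alpha$. The middle term and the bound $B=\Omega(\sqrt T)$ are standard oblivious lower bounds, recalled in Appendix B.4. ∎

Both theorems start from an i.i.d. environment $\mathcal E_0$ in which arm 1 has mean $\frac12-\frac\Delta4$ and all other arms have mean $\frac12$. Let $T_a$ count the pulls of arm $a$. Since $\mathrm{Reg}_0\le B$, some suboptimal arm, say arm 2, satisfies
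$$\mathbb E_0[T_2]\le4\bar B/\Delta.\tag{2}$$
The adversary alters only this arm. We say that it has *bias* $\theta$ when its mean is $(1-\theta)/2$, so that the sign $\xi=1-2Y$ has mean $\theta$. Every round with bias $\Delta$ and $A_t\ne2$ costs at least $\Delta/4$.

The next two subsections give the ideas. Full proofs are in Appendix B.

### 4.1 Action-adaptive adversary

The adversary divides time into $k$ windows. At the start of about $s$ randomly chosen windows it gives arm 2 the bias $\pm\Delta$, with a fair sign. It removes the bias when the window ends or after about $1/\Delta^2$ pulls, whichever comes first.

*Informal proof of Theorem 2.* Take $k$ to be a large multiple of $\bar B\Delta$. By (2), the learner cannot afford $1/\Delta^2$ pulls in most windows. Because the signs are random, pooling the windows does not help while $s^2$ is small compared with $k$. The regret is then of order $(s/k)\Delta T\approx sT/\bar B$. The variation is $V\approx s\Delta$, so the condition on $s$ reads $s^3=O(V\bar B)$. If the bias is removed after a single pull, the observations are exactly fair and this condition is not needed. That case gives the term $V$.

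### 4.2 Fully adaptive adversary

*Informal proof of Theorem 3.* The learner takes $n\approx\bar B/\Delta$ samples of arm 2. Suppose the bias is $\pm\Delta$, with a fresh sign every $w$ samples. This is undetectable when $nw\Delta^4$ is small, so take $w\approx1/(n\Delta^4)$.

An adversary that sees the losses need not actually redraw the sign. During one block the learner's posterior moves by only about $\Delta\sqrt w$. Flipping the favoured sign with a probability of this order makes the posterior uniform again. The total variation is therefore about $n\Delta^2/\sqrt w\approx\bar B^{3/2}\Delta^{5/2}$. Setting it equal to $V$ gives regret $\Delta T\approx(T/\bar B)(V\bar B)^{2/5}$.

This strategy makes about $(\bar B\Delta)^{3/2}$ changes, and the theorem allows only about $\bar B\Delta$. We reduce the count by using biases of sizes roughly $\Delta,2\Delta,4\Delta,\dots$. Each size is rarer than the previous one and offsets the posterior mean of the smaller ones. The result is the following lemma.

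**Lemma 1 (hiding a bias).** *Let $\lambda>0$ and integers $n,d,L\ge1$ satisfy*
$$\tfrac1{128}\le L2^Ld\lambda\le\tfrac1{32},\qquad n\lambda^4(d-1)^2\le1,$$
*and put $\Delta=\tanh\lambda$. There is a random sequence $\theta_1,\xi_1,\theta_2,\xi_2,\dots$ with $\xi_i\in\{\pm1\}$ and $\mathbb E[\xi_i\mid\theta_{\le i},\xi_{<i}]=\theta_i$, and a set $G\subseteq\{\pm1\}^{n-1}$ of uniform measure at least $3/4$, such that:*

1. *For every $i\le n$ and every prefix $\omega\in\{\pm1\}^{i-1}$ of an element of $G$,*
$$\mathbb P(\xi_{<i}=\omega,\ \theta_i=\Delta)\ge2^{-(i-1)}/64.$$
2. *The number of changes and the variation satisfy*
$$\mathbb E\sum_i\mathbb I\{\theta_{i+1}\ne\theta_i\}\le2^{14}L^2n\lambda^2,\qquad \mathbb E\sum_i|\theta_{i+1}-\theta_i|\le2^9n\lambda^2/d.$$

*If $d=1$, then $\xi_1,\dots,\xi_n$ are exactly independent fair signs.*

A constant bias $\lambda$ becomes visible after about $\lambda^{-2}$ samples. By Lemma 1, a bias that equals about $\lambda$ with constant probability can be hidden perfectly with $O(\ln^2(1/\lambda))$ changes in that many samples.

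## 5 Implications

### 5.1 S-switch

Taking $V=S$ in Theorem 2 gives $\Omega(\min\{SKT/B,T\})$. With $B=\mathfrak C\sqrt{KT}$, this is the rate in Theorem 3 of Marinov and Zimmert. Their hypothesis can thus be restricted to i.i.d. environments.

The restriction does matter when changes must be small. For fixed $K$, their instance has gap of order $S/B$ and variation $O(1+S^2/B)$, which corresponds to $\alpha=1/2$. For example, with $B=\sqrt T$ and constant variation, their hypothesis forces regret of order $S\sqrt T$ up to $S\approx T^{1/4}$. The i.i.d. hypothesis forces it up to $S\approx T^{1/6}$ if the adversary sees the actions, and up to $S\approx T^{1/5}$ if it also sees the losses. By Theorem 1, neither range can be extended by a polynomial factor.

### 5.2 Unknown variation

Every algorithm with i.i.d. regret $\tilde O(\sqrt T)$ suffers $\tilde\Omega(T^{7/10})$ against some fully adaptive adversary with variation 1. This includes the parameter-free algorithms cited in Section 1. If the losses are kept private, the rate $V^{1/3}T^{2/3}$ remains attainable for $1\le V\le T^{1/4}$.

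Giving up the $\sqrt T$ guarantee does not restore full adaptation. Regret $\tilde O(T^{2/3})$ at $V=1$ implies, by Theorem 2, regret $\tilde\Omega(T)$ at $V=T^{2/3}$, where the minimax rate is $T^{8/9}$.

These separations concern adaptation only. For a single known budget with $1\le S,V\le T$, Theorem 1 with $B=\min\{\sqrt{ST},V^{1/3}T^{2/3}\}$ gives the oblivious minimax rate against all three adversaries.

## 6 Conclusion

For a fixed number of arms, we characterized the price of adapting to changes that react to the learner, and showed that it depends on what the adversary observes. The sharp dependence on $K$ under a variation budget and the exact logarithmic factors remain open.

## A Upper bound proofs

We may assume $V\le T$. Put $D=1+\min\{S,V^{2/3}T^{1/3}\}$, and let $V_I$ be the variation of $\mu$ inside an interval $I$ of rounds.

Both $U$ and the number of updates are at most $T$, so a phase with $\gamma\le1$ never ends. Hence there are $O(\ln T)$ phases, and always $1/2\le\gamma\le\sqrt T$.

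Fix a phase and condition on the history before it. We analyse the *extended run*, in which step 4 is omitted and play continues until round $T$. The actual phase is a prefix of this run. Write
$$e_{t,a}=\mu_{t,a}-f_{t,a},\qquad r_{t,a}=\Big(|e_{t,a}|-\frac1{\gamma p_{t,a}}\Big)_+,\qquad \mathcal T_{a,p}=\{t:p\le p_{t,a}<2p\}.$$
Since $p_{t,a}\ge1/(K+\gamma)$, only levels with $1/p\le2(K+\gamma)\lesssim\gamma$ occur. For a sample $i$, let $e_i$ be the forecast error of the arm played, and let $\varepsilon_i$ be the loss minus its mean.

Each of the following events fails with probability at most $\mathrm{poly}(K,T)e^{-\Omega(b)}$.

- **(G1)** In each stream and in each arm's training sequence, every run $I$ of consecutive samples has $|\sum_{i\in I}\varepsilon_i|\le b\sqrt{|I|}$.
- **(G2)** Any $b/p$ successive rounds of $\mathcal T_{a,p}$ contain both a training sample and an audit sample of $a$. Stream $(a,p)$ has at most $2pT+b\lesssim pT$ entries.
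- **(G3)** $\sum_{\rm audit}e_i^2\le2\sum_{\rm training}e_i^2+b$.

(G1) follows from Azuma's inequality. (G2) follows from Chernoff bounds, because each kind of sample has conditional probability in $[p/2,p]$. For (G3), the process $\exp(\frac13\sum_{\rm audit}e_i^2-\frac23\sum_{\rm training}e_i^2)$ is a supermartingale, since $\frac12(e^{x/3}+e^{-2x/3})\le1$ on $[0,1]$.

The proof of Lemma 3 adds three events of the same kind. For $C$ large, all these events hold with probability at least $1-1/T$. Their failure adds $O(\ln T)$ to the regret over all phases, so we assume that they hold.

**Lemma 2.** *The extended run has $\lesssim D$ updates, and $\sum_{\rm audit}e_i^2\lesssim D$. If an interval $I$ of rounds has no update before its last round, then for every arm $a$,*
$$\sum_{t\in I}r_{t,a}\le25b^3\gamma+|I|V_I.\tag{3}$$

*Proof.* Partition time into $O(D)$ *pieces* $J$ with $V_J\le|J|^{-1/2}$. Cutting at the changes gives at most $S+1$ such pieces. Alternatively, put $\ell=(T/V)^{2/3}$ and greedily take maximal intervals with $|J|\le\ell$ and $V_J\le\ell^{-1/2}$. This gives at most $1+2T/\ell+V\sqrt\ell=1+3V^{2/3}T^{1/3}$ pieces.

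Suppose two consecutive updates of an arm use suffixes $I$ and $I'$ that lie in the same piece. By (G1),
$$\frac{4b}{\sqrt{|I'|}}<|\bar y_{I'}-\bar y_I|\le\frac b{\sqrt{|I|}}+\frac{b+1}{\sqrt{|I'|}},$$
so $|I'|>4|I|$. The suffixes used by one arm are disjoint, so at most one of them crosses the start of a given piece. Each arm therefore has $O(\ln T)$ updates per piece.

Next, cut each arm's training sequence after its updates and at the ends of pieces. This gives $\lesssim D$ segments. If a segment has $m+1\ge2$ samples, its first $m$ samples passed the test in step 2. By (G1), their average error is at most $5b/\sqrt m$ in absolute value. Each of their errors is then at most $6b/\sqrt m$ in absolute value. The segment contributes at most $36b^2+1$ to the squared error, and (G3) transfers the bound to the audit samples.

For (3), note that $I\subseteq\mathcal T_{a,p}$ for some $p$. We claim that
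$$|e_{t,a}|\le x+V_I\ \text{ for }t\in I,\qquad\text{where } x^2=\frac{50b^3}{p|I|}.$$
This is trivial if $p|I|<4b$. Otherwise, by (G2), at least $p|I|/(2b)$ training samples of $a$ remain in $I$ after dropping the last one. They passed the test, so their average error is at most $x$ in absolute value, which proves the claim. Now apply $(x-y)_+\le x^2/(4y)$ with $y=1/(2\gamma p)$. ∎

Fix a stream, a block length $w$ and a time. Let $N$ be the number of updates so far. For a complete block $H$, let $\bar e_H$ be its average error, and put
$$m_H=\sqrt w\,\bar e_H,\qquad M=\sum_Hm_H^2.$$
The *span* of $H$ is the interval of rounds that starts just after the previous block's last sample, or at the start of the phase, and ends at the last sample of $H$. Let $V_H$ be the variation in the span. Call $H$ *clean* if its span contains no update. Spans are disjoint, so $\sum_HV_H\le V$, at most $S$ of the $V_H$ are nonzero, and at most $N$ blocks are not clean.

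**Lemma 3.** *For all streams, block lengths and times,*
$$U-20b^2\sqrt k\lesssim D,\qquad M\lesssim1+U_++\sqrt k+N+V+V\sqrt w.$$
*Against an action-adaptive adversary, the term $V\sqrt w$ can be dropped.*

*Proof.* Put $X_H=w^{-1/2}\sum_{i\in H}\varepsilon_i$. Substituting $Z_i=e_i+\varepsilon_i$ in (1) gives
$$U=M-\frac1w\sum_ie_i^2+\sum_i\kappa_i\varepsilon_i+2\sum_Hm_HX_H,\tag{4}$$
where $\kappa_i=\frac2w\big(\sum_{i'\in H,\,i'<i}\varepsilon_{i'}-e_i\big)$ for $i\in H$. We bound the last three sums in turn.

The average of $e_i^2$ over $H$ equals $m_H^2/w$ plus the empirical variance of the errors. This variance is at most 1, and at most $V_H$ if $H$ is clean. Hence
$$0\le\frac1w\sum_ie_i^2\le M/2+N+V.$$

The coefficients $\kappa_i$ are predictable, and (G1) gives $|\kappa_i|\le4b/\sqrt w$. Azuma's inequality, applied with the coefficients clipped at this level, gives $|\sum_i\kappa_i\varepsilon_i|\le4b^2\sqrt k$.

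Let $\tilde m_H$ be $\sqrt w$ times the first error in $H$, clipped to $[-8b,8b]$. It is determined before any noise in $H$ is drawn, so Azuma's inequality gives $|\sum_H\tilde m_HX_H|\le8b^2\sqrt k$. Clipping $m_H$ at $8b$ changes it by at most $m_H^2/(32b)$. The clipped value differs from $\tilde m_H$ by at most $16b$, and by at most $\sqrt wV_H$ if $H$ is clean. Since $|X_H|\le b$,
$$\Big|2\sum_Hm_HX_H\Big|\le16b^2\sqrt k+\frac M{16}+32b^2\big(N+\min\{S,k,V\sqrt w\}\big).\tag{5}$$

Inserting these bounds in (4) proves the bound on $M$. The bound on $U$ follows as well. Indeed, Lemma 2 gives $N\lesssim D$ and $M\le\sum_{\rm audit}e_i^2\lesssim D$, and
$$\min\{k,V\sqrt w\}\le(T/w)^{1/3}(V\sqrt w)^{2/3}=V^{2/3}T^{1/3}.$$

Finally, suppose the adversary is action-adaptive. In the extended run, the audit losses affect neither the actions, the forecasts nor the means. Given all other randomness, the $m_H$ are fixed and the audit noises are independent and centred. Hoeffding's inequality then replaces the right side of (5) by $2b\sqrt M\le M/16+16b^2$. ∎

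**Proof of Theorem 1.** By Lemmas 2 and 3, a phase can end only if $T/\gamma^2\lesssim D$. Thus every phase has
$$T/\gamma\lesssim B+\sqrt{TD}\lesssim B+\min\{\sqrt{ST},V^{1/3}T^{2/3}\}.\tag{6}$$
Let $\alpha=1/3$ for an action-adaptive adversary and $\alpha=2/5$ otherwise. We show that each phase satisfies
$$\sum_t\big(\langle p_t,\mu_t\rangle-\min_a\mu_{t,a}\big)\lesssim\frac T\gamma+\gamma\min\{S,\ V+(VT/\gamma)^\alpha\}.\tag{7}$$
The last term increases with $\gamma$, and $\gamma\le T/B$. So (6) and (7) prove the theorem.

Discard the last round of the phase, at a cost of 1. In what remains, $N\le T/\gamma^2$ and every $U$ is at most $T/\gamma^2+20b^2\sqrt k$.

Every arm satisfies $p_ag_a\le1/\gamma$ and $g_a\ge1/(\gamma p_a)-K/\gamma$. If $a^*$ is the best arm of a round, the regret of that round is
$$\sum_ap_a(g_a+e_a)-(g_{a^*}+e_{a^*})\le2\sum_ap_ag_a+2\sum_a(|e_a|-g_a)_+\le\frac{4K^2}\gamma+2\sum_ar_a.$$
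It remains to bound $\sum_tr_{t,a}$.

*The bound in $S$.* Cut the phase at all updates and changes, and apply (3). This gives $\sum_tr_{t,a}\lesssim\gamma(N+S+1)\lesssim T/\gamma+\gamma S$.

*The bound in $V$.* Fix a stream $(a,p)$ and a length $w$. By (G2), each span contains at most $h=bw/p$ rounds of $\mathcal T_{a,p}$. The same holds for the remainder after the last complete block.

Cut this remainder and the spans that are not clean after every update. We obtain at most $2N+1$ intervals, each contained in $\mathcal T_{a,p}$ or disjoint from it. By (3), those contained in it contribute $\lesssim T/\gamma+hV$.

A clean span lies in $\mathcal T_{a,p}$ and has some length $h_H\le h$. On it,
$$r_{t,a}\le V_H+\Big(|\bar e_H|-\frac1{2\gamma p}\Big)_+\le V_H+\min\Big\{\frac{\gamma p\,\bar e_H^2}2,\ |\bar e_H|\Big\}.$$
We have $\sum_Hh_H\bar e_H^2\le bM/p$ and $\sum_Hh_H\le T$. With the Cauchy–Schwarz inequality, this yields
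$$\sum_{t\in\mathcal T_{a,p}}r_{t,a}\lesssim\frac T\gamma+\frac{Vw}p+\psi(M),\qquad \psi(x)=\min\{\gamma x,\sqrt{Tx/p}\}.\tag{8}$$

Set
$$R=T/\gamma+\gamma(VT/\gamma)^\alpha,\qquad u=\gamma^2T/R^2,$$
and let $w$ be the smallest power of two that is at least $\max\{2,pu\}$. For either value of $\alpha$ we have $R^3\ge\gamma^2VT$, because $\gamma\le T/\gamma$ and $y^{1/3}\le1+y^{2/5}$. Therefore
$$Vw/p\lesssim\gamma V+Vu\le\gamma V+R,\qquad \sqrt k\lesssim\sqrt{pT/w}\le R/\gamma.$$
Lemma 3 now gives $M\lesssim R/\gamma+V+V\sqrt{pu}$. The last term is present only for a fully adaptive adversary.

The function $\psi$ is increasing and subadditive, and $\psi(R/\gamma+V)\le R+\gamma V$. For $\alpha=2/5$ we have $R^5\ge\gamma^3T^2V^2$. Using $\psi(x)\le(\gamma x)^{1/3}(Tx/p)^{1/3}$, we get
$$\psi(V\sqrt{pu})\le(\gamma TV^2u)^{1/3}=(\gamma^3T^2V^2/R^2)^{1/3}\le R.$$
In both cases (8) is $\lesssim R+\gamma V$. Summing over the $O(K\ln(KT))$ streams proves (7). ∎

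## B Lower bounds

The bounds in Theorems 2 and 3 are nonincreasing in $B$, so we take $B=\mathrm{Reg}_0$. Both worst-case regrets are then at least $B\ge\bar B$.

### B.1 Action-adaptive adversary and proof of Theorem 2

**Parameters.** Let $\Gamma=\min\{S,V+(V\bar B)^{1/3}\}$ and $s=\max\{1,\lfloor\Gamma/2\rfloor\}$. Then $s\ge\Gamma/4$, $2s\le S$ and $s\le\max\{V,(V\bar B)^{1/3}\}$. Set
$$\Delta=\tfrac14\min\{1,V/s\},\quad w=\Big\lfloor\frac1{16\Delta^2}\Big\rfloor,\quad k=\Big\lceil\frac{32\bar B}{\Delta w}\Big\rceil,\quad \rho=\min\Big\{1,\frac s{8k}\Big\}.$$
Note that $512\bar B\Delta\le k\le1024\bar B\Delta+1$. There are two cases.

- If $s\le V$, then $\Delta=1/4$ and $w=1$.
- If $s>V$, then $s^3\le V\bar B$, so $\bar B\Delta\ge s^2/4$. Hence $k\ge128s^2$, $\rho=s/(8k)$ and $k\rho^2\le2^{-13}$.

In both cases $\rho\Delta=\Omega(\min\{1,s/\bar B\})$. It therefore suffices to force regret $\Omega(\rho\Delta T)$.

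Suppose $T<2kw$. Then $k\ge2$, since $k=1$ occurs only when $w=1$. Consequently $kw\le64\bar B/\Delta$ and $\Delta T\le128\bar B$, and we are done. From now on assume $\ell=\lfloor T/k\rfloor\ge2w$.

**The adversary.** Take $k$ consecutive windows of length $\ell$. Draw independent $\sigma_1,\dots,\sigma_k$, each equal to $\pm1$ with probability $\rho/2$ and to 0 otherwise. In window $i$, arm 2 has bias $\sigma_i\Delta$ until it has been pulled $w$ times in that window. At all other times its bias is 0.

The *capped* adversary ignores all nonzero $\sigma_i$ after the first $s$. It is action-adaptive, makes at most $2s\le S$ changes, and has variation at most $s\Delta\le V$.

**Indistinguishability.** Consider the uncapped adversary first. Draw in advance, for each window, a tape of $w$ signs that supplies the first $w$ pulls of arm 2. All other losses have the same law as in $\mathcal E_0$.

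Let $P_\theta$ be the law of $w$ independent signs with mean $\theta$. The tapes are independent, each with law $Q=(1-\rho)P_0+\frac\rho2(P_\Delta+P_{-\Delta})$, and
$$\mathrm{KL}(Q\|P_0)\le\chi^2(Q\|P_0)=\rho^2\Big(\frac{(1+\Delta^2)^w+(1-\Delta^2)^w}2-1\Big).$$
This is zero if $w=1$ and at most $\rho^2$ in general. Also $\mathrm{KL}(P_\Delta\|P_0)\le w\Delta^2\le1/16$.

Given $\sigma_i=1$, the joint law of the tapes therefore has divergence at most $1/16+2^{-13}$ from its law in $\mathcal E_0$. By Pinsker's inequality, the two laws of the play are within total variation $1/4$.

**Regret.** Let $F_i$ be the event that arm 2 is pulled fewer than $w$ times in window $i$. By (2),
$$\frac1k\sum_i\mathbb P_0(F_i^c)\le\frac{4\bar B}{\Delta kw}\le\frac18.$$
The cap has no effect up to the end of window $i$ unless at least $s$ of $\sigma_1,\dots,\sigma_{i-1}$ are nonzero. That event is independent of $\sigma_i$ and has probability at most $k\rho/s\le1/8$.

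So, given $\sigma_i=1$ and on average over $i$, with probability at least $1-\frac18-\frac14-\frac18=\frac12$ the event $F_i$ holds and the cap has no effect. The window then costs at least $(\ell-w)\Delta/4\ge\ell\Delta/8$. The capped adversary thus forces regret at least
$$k\cdot\frac\rho2\cdot\frac12\cdot\frac{\ell\Delta}8\ge\frac{\rho\Delta T}{64}.\qquad∎$$

### B.2 Proof of Lemma 1

We first prescribe the joint law of the current bias and the past signs. We then realize this law by a process and count its jumps.

For $j=0,\dots,L$, put
$$\lambda_j=2^j\lambda,\qquad \Delta_j=\tanh\lambda_j\in[\lambda_j/2,\lambda_j],\qquad d_j=2^{L-j}d.$$
The product $\eta=\lambda_jd_j$ does not depend on $j$, and $1/128\le L\eta\le1/32$. Let $c_0=1/32$, and let $c_j=4^{-j}/(32L)$ for $j\ge1$. Then
$$\sum_jc_j\le\frac1{24},\qquad \sum_jc_j\lambda_j^2=\frac{\lambda^2}{16}.$$

**Step 1: weights determined by the signs.** Consider the walk of partial sums of the signs, started at 0. Level $j$ is *refreshed* when the walk arrives at a point of $d_j\mathbb Z$ other than the last such point it visited. The grids are nested, so a refresh of level $j$ is also a refresh of every higher level.

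We maintain numbers $x_0,\dots,x_L$, initially zero, and write
$$M_j=\sum_{l\le j}2c_l\Delta_l\sinh x_l.$$
After a sign $\xi$, compute $x_j'=x_j+\lambda_j\xi$. Then go through $j=0,\dots,L$ in order. If level $j$ is not refreshed, set $x_j=x_j'$. If it is, give $x_j$ the unique value that makes $M_j=0$.

We claim that at all times
$$|x_j|,|x_j'|\le1,\qquad |M_j|\le\lambda^2(d_j-1)/4.\tag{9}$$
The proof is by induction on $j$. A refresh of level 0 sets $x_0=0$. A refresh of level $j\ge1$ gives
$$|x_j|\le|\sinh x_j|=\frac{|M_{j-1}|}{2c_j\Delta_j}\le\frac{\lambda^2d_j/2}{c_j\lambda_j}=16L\eta\le\frac12.$$
Up to the next refresh, $x'_j$ differs from this value by at most $\lambda_jd_j=\eta$. This proves the first bound.

Strictly between refreshes of level $j$, no level $l\le j$ is refreshed. Since the last refresh of level $j$, or since the start, each such $x_l$ has therefore moved by $\lambda_l\delta$, where $|\delta|\le d_j-1$ is the displacement of the walk. As $\cosh1<2$, we get $|M_j|\le4(d_j-1)\sum_lc_l\lambda_l^2$. This proves (9).

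Using the values after $i-1$ signs, define
$$q_i(\pm\Delta_j)=c_je^{\pm x_j},\qquad m_i=M_L.$$
Let $W_1=1$ and $W_{i+1}=W_i+m_i\xi_i$, and define $q_i(0)$ so that $\sum_\theta q_i(\theta)=W_i$. Note that $\sum_\theta\theta q_i(\theta)=m_i$.

Call a sequence of $i-1$ signs *alive* if $W_1,\dots,W_i\ge1/2$. The weights of the nonzero biases sum to at most $4\sum_jc_j\le1/6$, so $q_i$ is positive on alive sequences. Let $G$ be the set of alive sequences of length $n-1$. Under fair signs $W$ is a martingale. By the maximal inequality and (9), the complement of $G$ has measure at most $n\lambda^4(d-1)^2/4\le1/4$.

**Step 2: the process.** We ensure that for $i\le n$ and alive $\omega$,
$$\mathbb P(\xi_{<i}=\omega,\ \theta_i=\theta)=2^{-(i-1)}q_i(\theta).\tag{10}$$
Draw $\theta_1$ from $q_1$. Given the past, draw $\xi_i$ with mean $\theta_i$. The joint probability of the first $i$ signs and $\theta_i=\theta$ is then $2^{-i}\tilde q_i(\theta)$, where
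$$\tilde q_i(\theta)=q_i(\theta)(1+\theta\xi_i).$$
Both $\tilde q_i$ and $q_{i+1}$ have total mass $W_{i+1}$.

If $i<n$ and the signs are still alive, keep the current bias $\theta$ with probability $\min\{1,q_{i+1}(\theta)/\tilde q_i(\theta)\}$. Otherwise redraw it with probabilities proportional to $(q_{i+1}-\tilde q_i)_+$. This gives (10) for $i+1$. Once $i=n$ or the signs cease to be alive, keep the bias fixed forever.

Part 1 follows from (10), because $q_i(\Delta_0)\ge e^{-\eta}/32\ge1/64$. If $d=1$, then (9) gives $m_i=0$ and $W_i=1$, so the first $n$ signs are independent and fair.

**Step 3: counting jumps.** In step $i$, the mass that enters or leaves a value $\theta$ is $|q_{i+1}(\theta)-\tilde q_i(\theta)|$. The expected number of entries to and exits from the two values $\pm\Delta_j$ is therefore at most
$$C_j=\mathbb E_{\rm fair}\sum_{i<n}\sum_\pm|q_{i+1}(\pm\Delta_j)-\tilde q_i(\pm\Delta_j)|.$$
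The identity $1\pm\Delta_j\xi=e^{\pm\lambda_j\xi}/\cosh\lambda_j$ gives $\tilde q_i(\pm\Delta_j)=c_je^{\pm x_j'}/\cosh\lambda_j$. By (9) and $1-1/\cosh y\le y^2/2$, the inner sum is at most
$$2c_j\lambda_j^2+4c_j|x_j-x_j'|,$$
where $x_j$ is the new value.

The first term is at most $\lambda^2/16$. The second vanishes except at a refresh, where it is at most $4^{-j}/(4L)$. For this we use $|x_j-x_j'|\le2$ when $j\ge1$, and $|x_0-x_0'|\le\eta$.

Under fair signs, the expected number of refreshes of level $j$ is at most $n/d_j^2=4^jn\lambda^2/\eta^2$. Indeed, the squared displacement since the last refresh, plus $d_j^2$ times the number of refreshes, minus the number of steps, is a martingale. Hence
$$C_j\le n\lambda^2\Big(\frac1{16}+\frac1{4L\eta^2}\Big)\le2^{13}Ln\lambda^2.$$

Every jump has a nonzero endpoint, so the expected number of jumps is at most $\sum_jC_j\le2^{14}L^2n\lambda^2$. A jump from $\theta$ to $\theta'$ has size at most $|\theta|+|\theta'|$. The expected variation is thus at most
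$$\sum_j\lambda_jC_j\le\frac{2\eta}d\cdot2^{13}Ln\lambda^2\le\frac{2^9n\lambda^2}d.\qquad∎$$

### B.3 Fully adaptive adversary and proof of Theorem 3

**Parameters.** Let $\Gamma=\min\{S/\ln^2S,(V\bar B)^{2/5}\}$. Since $S/\ln^2S\le3S$, Theorem 2 already gives the claim when $\Gamma\le2^{39}V$. Assume $\Gamma>2^{39}V$. It then suffices to force regret $\Omega(\Gamma T/\bar B)$. Also $1\le\Gamma\le(\Gamma\bar B)^{2/5}$, so $\Gamma\le\bar B$. Set
$$\tau=2^{-25}\Gamma,\qquad \lambda=\frac\tau{32\bar B},\qquad n=\Big\lceil\frac\tau{\lambda^2}\Big\rceil,\qquad d=\Big\lceil\frac1{\lambda^2\sqrt n}\Big\rceil.$$
The goal is now regret $\Omega(\lambda T)$. This is immediate if $\lambda T<32\bar B$, so assume $\lambda T\ge32\bar B$.

We have $\tau\ge2^{14}$, $\lambda\le2^{-7}$, $\tau\le n\lambda^2\le2\tau$ and $n\lambda^4(d-1)^2\le1$. Moreover,
$$(2\tau)^{-1/2}\le d\lambda\le\lambda+\tau^{-1/2}\le1/64.$$
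Let $L$ be the largest integer with $L2^Ld\lambda\le1/32$. Then $L\ge1$, and maximality gives $L2^Ld\lambda\ge1/128$. Also $2^L\le\sqrt\tau\le\sqrt S$, so $L\le\ln S$. Lemma 1 applies, and we use $\mathcal E_0$ with $\Delta=\tanh\lambda\ge\lambda/2$.

**The adversary.** While arm 2 has been pulled $i-1$ times, its bias is $\theta_i$. The $i$th pull produces $\xi_i=1-2Y$. The adversary observes this sign and draws $\theta_{i+1}$ as in the lemma.

The expected number of changes is at most $2^{15}\tau\ln^2S\le2^{-10}S$. The expected variation is at most
$$\frac{2^9n\lambda^2}d\le2^9(n\lambda^2)^{3/2}\lambda\le\frac{2^6\tau^{5/2}}{\bar B}\le2^{-10}V.$$
The *capped* adversary freezes the bias as soon as a change would exceed either budget. By Markov's inequality, it differs from the uncapped adversary with probability at most $2^{-9}$.

**Regret.** Consider the uncapped adversary. Condition on the learner's seed and on the losses of the other arms. The event that $A_t\ne2$ and that arm 2 was pulled exactly $i-1$ times before round $t$ is then determined by $\xi_{<i}$. In $\mathcal E_0$, draw the fair signs of arm 2 in advance. Summing part 1 of Lemma 1 over $i\le n$ and over prefixes gives
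$$\mathbb P(A_t\ne2,\ \text{bias }\Delta\text{ in round }t)\ge\frac1{64}\,\mathbb P_0(A_t\ne2,\ T_2<n,\ \xi_{<n}\in G).$$

By (2), $\mathbb E_0[T_2]\le8\bar B/\lambda\le\min\{n,T\}/4$. Hence $\mathbb P_0(T_2<n,\ \xi_{<n}\in G)\ge1/2$. Summing over $t$, the expected number of rounds with bias $\Delta$ and $A_t\ne2$ is at least
$$\frac1{64}\Big(\frac T2-\mathbb E_0[T_2]\Big)\ge\frac T{256}.$$
Capping lowers this expectation by at most $T/512$. The capped adversary therefore forces regret at least $(\Delta/4)(T/512)\ge\lambda T/4096$. ∎

### B.4 The oblivious bound used in Corollary 1

This is the usual argument, as in Besbes et al. (2014). For $S,V\ge1$, put
$$m=\lfloor\min\{S,V^{2/3}T^{1/3},T\}\rfloor,\qquad \ell=\lfloor T/m\rfloor,\qquad \theta=\frac1{2\sqrt\ell}.$$
Arm 1 has mean $1/2$, and arms $3,\dots,K$ have mean 1. In each of $m$ windows of length $\ell$, arm 2 has bias $\pm\theta$ with an independent fair sign. The last bias is kept in any leftover rounds. There are at most $m-1$ changes, and the variation is at most $m\theta\le V$.

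By Pinsker's inequality, the laws of $\ell$ samples under the two signs are within total variation $1/\sqrt2$. So in every round of a window, the learner plays a suboptimal arm with probability at least $1/8$, at a cost of at least $\theta/2$. The regret is at least $m\ell\theta/16=\Omega(\sqrt{mT})$. The case $m=1$ gives $\mathrm{Reg}_0=\Omega(\sqrt T)$. ∎
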